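# Edit Distance between Random Strings Is Asymptotically Additive for Almost All Length Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two independent strings of lengths n and m, with i.i.d. letters from a common distribution on a finite alphabet. We show that their expected edit distance is within O(√min(n,m)) of its linear limit. If n = ρm + O(√m) and ρ avoids a set of Hausdorff dimension zero, the error is o(√m). For these ratios, the distance equals its limit plus a weighted substring count of each string, up to o(√m) in L². We do not prove that ρ = 1 avoids the exceptional set.

## 1 Introduction

The edit distance ed(x,y) counts the fewest insertions, deletions and substitutions that turn x into y. Andoni, Deza, Gupta, Indyk and Raskhodnikova [ADGIR03] asked how well it can be represented in a normed space. For worst-case strings of length d, the distortion into ℓ₁ is now known to be exp(Θ(√(log d log log d))) [OR07, Ope26].

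The same authors observed that the eigenvalue gap of the edit graph stays near 2.7 as d grows. Substring counts explain why it is bounded: they change by O(1) in one edit, yet fluctuate by order √d. Here we ask whether, on typical strings and at this scale, edit distance sees anything *other* than substring counts. There are two reasons to ask:

- To decide whether two sequences are related, one needs the distribution of their distance when they are not. The known error bound for the mean is larger than the standard deviation.
- Generic embeddings use distances to random reference points as coordinates. One would like to know what these coordinates record.

Fix an alphabet Σ with k ≥ 2 letters and a distribution μ of full support. A *random string* has independent letters of law μ. Let g(n,m) = E ed(x,y) for independent random strings of lengths n and m. By subadditivity [CS75], the limit

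φ(r,s) = lim g(⌊rN⌋,⌊sN⌋)/N

exists. It is convex, symmetric and homogeneous, and |n−m| ≤ φ(n,m) ≤ g(n,m). Everything below also holds when substitutions cost 2, and hence for the longest common subsequence (LCS).

Alexander [Ale94] bounded the error of this limit by O(√(n log n)) for the LCS. See [LMT12, BS22] for other scores, including edit distance. To our knowledge this order has not been improved. The variance is O(n) [Ste86]. Houdré and Işlak [HI14] give a central limit theorem for the LCS at equal lengths, centered at the mean and assuming a lower bound on the variance.

Our first result removes the logarithm.

**Theorem 1.1.** *For all n and m, g(n,m) − φ(n,m) ≤ C√min(n,m), where C depends only on k.*

The main result goes below the square root. Fix an orthonormal basis ψ₀ = 1, ψ₁, …, ψ_{k−1} of L²(μ). A *pattern* of length |χ| = r is a function χ(w) = ψ_{j₁}(w₁)⋯ψ_{j_r}(w_r) with j₁, j_r ≠ 0. For a square-summable family a = (a_χ), put

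U_a(w) = Σ_χ a_χ Σ_i χ(w_{i+1}…w_{i+|χ|}).

This is a linear combination of substring counts. Its terms are orthogonal, so on random strings it has mean 0 and variance at most ‖a‖²|w|.

Call ρ ∈ (1/k,k) *regular* if φ(r,1) differs from an affine function by O(|r−ρ|^{1+ε}) as r → ρ, for some ε > 0. The non-regular ratios have Hausdorff dimension zero (Claim 3).

**Theorem 1.2.** *Let ρ be regular. There are square-summable a and b such that, if m → ∞ and n = ρm + O(√m), independent random strings x and y of lengths n and m satisfy*

E( ed(x,y) − φ(n,m) − U_a(x) − U_b(y) )² = o(m).

**Corollary 1.3.** *Under the same assumptions, put σ² = ρ‖a‖² + ‖b‖². Then:*

1. *g(n,m) = φ(n,m) + o(√m).*
2. *Var ed(x,y) = σ²m + o(m).*
3. *(ed(x,y) − φ(n,m))/√m converges in law to N(0,σ²).*

Thus, at a regular ratio, the distances from a random x to random reference strings all record the single number U_a(x), up to additive constants and errors o(√m). For ρ outside [1/k,k], the conclusions hold with a = b = 0, because the shorter string is a subsequence of the longer except with exponentially small probability.

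We do not prove that 1 is regular, so for equal lengths only Theorem 1.1 is unconditional. Smoothness at 1 has been assumed before [AHM12]. Some such condition is natural: when one string is periodic, corners of the limit do produce √n corrections [BC22]. We also do not prove that σ > 0, and the o(√m) comes with no rate.

Our approach is to differentiate. At a typical location, a Lipschitz function on the edit graph behaves like some U_a (Section 3). For edit distance, each such derivative gives a lower bound on alignment costs, and optimal alignments attain it. Two different derivatives would then force two independent Brownian paths to be time changes of each other (Section 5).

Combining shifts with Fourier analysis, as in Section 3, comes from [KN06, KR06]. That section is also in the spirit of coarse differentiation [LR10]. Counting coarse paths goes back to [Ale94]. Multiscale arguments remove similar logarithms in first passage percolation, under curvature or symmetry assumptions [Ale20, BSS23].

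## 2 The expected distance

We regard x and y as segments of two-sided random strings, and write x(i,i′] = x_{i+1}…x_{i′}. Constants C may change from line to line. By McDiarmid's inequality [McD89], a function of N random letters with bounded differences is subgaussian at scale √N. We call this *concentration*. We also use

ed(w,zz′) = min{ ed(w′,z) + ed(w″,z′) : w = w′w″ }.

Thus, when y is cut into blocks, an optimal alignment cuts x into corresponding pieces, whose distances add up to ed(x,y).

**Claim 1.** *For fixed z, the function ℓ ↦ E ed(x(0,ℓ],z) is convex.*

*Proof:* This is the usual crossing argument [AALM90]. In the planar alignment grid, optimal paths aligning z with x(0,ℓ+1] and with x(1,ℓ] share a vertex. Exchanging their tails gives alignments with x(0,ℓ] and x(1,ℓ+1]. Now take expectations. ∎

Greedily embedding y as a subsequence of x uses on average k letters of x per letter of y. Hence φ(r,1) = |r−1| outside (1/k,k). So for any q ∈ [−1,1], the minimum p of φ(r,1) − qr over r ≥ 0 is attained at some ρ ∈ [1/k,k]. Fix such q, p, ρ, and define

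- the *cost* c(w,z) = ed(w,z) − q|w| − p|z|;
- its mean G(ℓ,t) = g(ℓ,t) − qℓ − pt;
- the *excess* e(ℓ,t) = φ(ℓ,t) − qℓ − pt, so that 0 ≤ e ≤ G;
- the *offset* ω(ℓ,t) = ℓ − ρt.

Put δ(t) = sup_ℓ (g(ℓ,t) − φ(ℓ,t)), which is at most t. For T ≥ 1, let W(T) be the largest W ≤ T/(2k) such that e(ρT ± W,T) ≤ √T for both signs. It has the following properties.

**(W1)** W(T) ≥ √T/(2k), and (T′/T)^{1/2} ≤ W(T′)/W(T) ≤ T′/T for T′ ≥ T.

**(W2)** If t ≥ T and |ω(ℓ,t)| ≤ W(T), then e(ℓ,t) ≤ √T.

**(W3)** For one sign, depending only on T, we have ±ω(ℓ,t) ≤ C·W(T)(1 + e(ℓ,t)/√T) for all ℓ and all t ≤ T.

These hold because e is convex, homogeneous, 2-Lipschitz in ℓ, and zero at (ρ,1). In particular, adding a positive multiple of (ρ,1) does not increase e, which reduces (W2) and (W3) to t = T. In (W3), take the minus sign if W(T) = T/(2k). Otherwise take a sign for which the excess equals √T.

**Connectors.** We next move the ends of an alignment cheaply onto a grid. Let d_l = max(1,⌊W(2^l)⌋), and fix an integer o. A *forward connector of order h* starts at given positions of x and y and makes steps l = 0,…,h. Step l advances by 2^l in y. In x it advances from the current position i to the first integer that is at least i + ρ2^l and is congruent to o modulo d_l.

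The connector spans s_h = 2^{h+1} − 1 letters of y. Its cost is the cost of the two substrings it spans. Backward connectors are the mirror images, with o = 0. An *h-cell* is an interval [jd_h,(j+1)d_h). Put Δ_h = Σ_{l≤h} δ(2^l).

**Claim 2.** *Consider the connectors of order h that start in one h-cell of x and at one position of y. Their offsets lie in [0,C₁W(2^h)], and they have at most C different endpoints. Their largest cost Z satisfies E Z ≤ Δ_h + C2^{h/2}, and is concentrated at scale C2^{h/2}.*

*Proof:* Step l has offset in [0,d_l), so its mean cost is at most δ(2^l) + 2^{l/2} + 2. By (W1), the offsets sum to at most C₁W(2^h), and the position after step l has at most Cd_h/d_l ≤ C2^{h−l} possible values. The most expensive step of level l therefore has expected cost at most δ(2^l) + C√(2^l(h−l+1)). Sum over l. Finally, Z depends on at most C2^h letters. ∎

Fix an integer τ. For t ∈ [τ,2τ], define

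Γ(ℓ,t) = max_h [ min_v G((ℓ,t)+v) − 2Δ_h − C₂√((ℓ+τ) log(2τ/2^h)) ].

Here 1 ≤ 2^h ≤ τ, the vector v ranges over nonnegative integer vectors (j,2s_h) with |ω(v)| ≤ 2C₁W(2^h), and C₂ is a large constant.

Let |x| = n ≤ Cm and |y| = m. Cut y into B fixed blocks of lengths t_b ∈ [τ,2τ]. An optimal alignment gives pieces of x with lengths ℓ_b and costs c_b. Write

ω_b = ω(ℓ_b,t_b),  N_b = |ω_b|/W(τ),  Γ_b = Γ(ℓ_b,t_b).

**Lemma 2.1.** E Σ(Γ_b − c_b)₊ ≤ C√τ · E Σ log(2+N_b).

*Proof:* Call the cells of order ⌊log₂τ⌋ *coarse*. Fix a block of y and two coarse cells. Consider all pieces of x that start in the first cell and end in the second, and let ℓ* be their largest length.

For each h, extend every piece by two connectors of order h. Its cost is at least that of the extension minus those of the connectors. The two coarse cells meet at most Cτ/2^h cells of order h, so there are at most C(τ/2^h)² extensions. Apply concentration to these extensions and to the variables Z. For large C₂, the resulting union bound is summable over h, and gives

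E max (Γ − c)₊ ≤ C√(ℓ*+τ),

where the maximum is over the pieces.

Now fix the coarse cells of all the cut points. Let Ψ be the maximum of Σ(Γ_b − c_b)₊ over cuttings of x with these cells. By Cauchy–Schwarz, EΨ ≤ CB√τ. Each letter belongs to one piece of a cutting, so Ψ has bounded differences. Hence E exp(Ψ/√τ) ≤ exp(CB).

The cells determine each N_b up to O(1). Give each sequence of cells the weight Π(2+N_b)^{−2}, using any one of its cuttings. These weights sum to at most C^B. Jensen's inequality, applied to the weighted sum of the variables exp(Ψ/√τ), proves the lemma. ∎

*Proof of Theorem 1.1:* Fix ℓ and t ≥ 2000. By Claim 1, we can choose q so that ℓ minimizes G(·,t). Then g(ℓ,t) − φ(ℓ,t) ≤ G(ℓ,t).

Choose h with t/2000 < 2^h ≤ t/1000, and put τ = t − 2s_h. Apply Lemma 2.1 to B blocks of length τ, with n = ⌊ρBτ⌋. As B → ∞, we have EΣc_b = o(B).

For this h, the inner minimum in Γ_b is at least G(ℓ,t). By (W3), it is also at least √τ(±ω_b)₊/(C·W(τ)) − C√τ. Moreover |Σω_b| ≤ 1, so Σ(±ω_b)₊ ≥ (Σ|ω_b| − 1)/2. Average the two lower bounds. With N̄ = EΣN_b/B, this gives

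G(ℓ,t)/2 + √τ·N̄/C ≤ 2Δ_h + C√τ log(2+N̄) + o(1).

The linear term in N̄ absorbs the logarithm, so δ(t) ≤ 4Δ_h + C√t. If δ(s) ≤ D√s for all s < t, then 4Δ_h ≤ D√t/2. For a large constant D, induction gives δ(t) ≤ D√t. The theorem follows by symmetry. ∎

Call (n,m) *A-admissible* if |ω(n,m)| ≤ A·W(m) and e(n,m) ≤ A√m.

**Lemma 2.2.** *For A-admissible (n,m), with constants depending on A,*

EΣN_b ≤ CB  and  EΣ(|c_b| + (Γ_b)₊) ≤ CB√τ.

*Proof:* Take the largest h in the definition of Γ. Theorem 1.1 and (W3) give

Γ_b ≥ √τ(±ω_b)₊/(C·W(τ)) − C√(ℓ_b+τ).

Also EΣc_b = G(n,m) ≤ CB√τ and |Σω_b| ≤ CB·W(τ). As above, Lemma 2.1 yields N̄ ≤ C log(2+N̄), so N̄ ≤ C.

Consequently EΣ(Γ_b − c_b)₊ ≤ CB√τ. Together with the displayed inequality, this bounds the negative parts of the c_b. It then bounds their absolute values, and finally the (Γ_b)₊. ∎

Exchanging x and y exchanges p with q, and replaces ρ by 1/ρ. By convexity, W changes by at most a constant factor. So Lemma 2.2 also holds when x is the string cut into fixed blocks.

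## 3 Lipschitz functions on the edit graph

Let f be a random function on Σ* that is 1-Lipschitz for ed and vanishes on the empty string. Call f *stationary* if, for an independent random letter s, both f(s·) − f(s) and f(·s) − f(s) have the law of f. Write Var_ℓ for variance over a random string of length ℓ.

**Theorem 3.1.** *A stationary f has a derivative a(f), with ‖a(f)‖ ≤ 1, such that E Var_ℓ(f − U_{a(f)}) = o(ℓ).*

*Proof:* The nonconstant Fourier coefficients of f are the numbers

α_χ^{r,s} = E[f(uwv)χ(w) | f],

where u, w, v are random strings of lengths r, |χ|, s. On Σ^ℓ, the squared coefficients involving any one position sum to at most 1.

*Long patterns.* Let ν(r) be the expected Fourier weight of the terms that involve positions i and i+r and none in between. By stationarity it does not depend on i or ℓ, and Σν(r) ≤ 1. A pattern longer than R² has either a gap longer than R or more than R nontrivial positions. Such patterns therefore have expected weight at most ℓ(Σ_{r>R}ν(r) + 1/R).

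*A fixed pattern.* Drop χ from the notation and put β(r,s) = E(α^{r,s})². Take random u, v of lengths i, j, and let f′ = f(u·v) − f(uv). Then f′ has the law of f, and E[α^{r,s}(f′) | f] = α^{r+i,s+j}(f). Hence β is nonincreasing in both arguments, and

E(α^{r,s}(f′) − α^{r+i,s+j}(f))² ≤ β(r,s) − inf β.  (1)

Padding a string with r letters on the left and s on the right changes f by at most r+s. By Bessel's inequality, for every N,

Σ_{i+j=N} (α^{r+i,s+j} − α^{i,j})² ≤ (r+s)².

Given (r,s) and (r′,s′), we can therefore choose i, j so that α^{r+i,s+j} and α^{r′+i,s′+j} are arbitrarily close in L². Apply (1) to both, with the same f′. This gives

‖α^{r,s} − α^{r′,s′}‖₂ ≤ (β(r,s) − inf β)^{1/2} + (β(r′,s′) − inf β)^{1/2}.

So α_χ^{r,s} converges in L² to some a_χ(f) as min(r,s) → ∞.

Since Var_ℓ f ≤ ℓ, Parseval's identity gives ‖a(f)‖ ≤ 1. The finitely many patterns of length at most R² contribute o(ℓ) to E Var_ℓ(f − U_{a(f)}). The others contribute an arbitrarily small multiple of ℓ when R is large. ∎

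## 4 Inserting random letters

Theorem 3.1 compares strings of the same length. In this section we control the effect of changing the length.

**Claim 3.** *The non-regular ratios in (1/k,k) have Hausdorff dimension zero.*

*Proof:* Let κ be the second derivative of φ(·,1), a finite measure. If ρ is not regular, then for every ε > 0 there are arbitrarily small r with κ([ρ−r,ρ+r]) > r^ε. By Vitali's covering lemma, these points have finite ε-dimensional Hausdorff measure. ∎

From now on ρ is regular, and q, p are given by the tangent at ρ. Constants may depend on ρ and μ. Note that 1/ρ is regular too.

We have φ(ρ,1) > ρ − 1. Otherwise, for every ε > 0, some (1−ε)m letters of y would form a subsequence of x with probability tending to 1. For a fixed set of positions, greedy embedding succeeds with exponentially small probability, because ρ < k. For small ε this survives the union bound over sets of positions.

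It follows that q < 1, and symmetrically p < 1. Since ed(w,z) ≥ ||w|−|z||, there are constants 0 < ρ₁ < 1/k and ρ₂ > k such that

c(w,z), e(|w|,|z|) ≥ (|w|+|z|)/C unless ρ₁|z| ≤ |w| ≤ ρ₂|z|.  (2)

Call a pair *balanced* if it satisfies the last two inequalities.

Regularity gives exponents 1/2 < γ′ < γ < 1 with W(T)/T^γ → ∞. Call an integer τ *good* if W(T) ≥ (T/τ)^γ W(τ) for all integers T ≥ τ. There are arbitrarily large good integers, obtained by minimizing W(T)/T^γ over tails.

Let G(ℓ,z) be the mean of c(w,z) over random w of length ℓ. Put

D(z) = sup_ℓ (G(ℓ,z) − 2e(ℓ,|z|))₊.

**Lemma 4.1.** *Let y be random of length m, and let 1 ≤ T ≤ m. The maximum of ΣD(z), over all families of at most Cm/T disjoint substrings z of y, has expectation at most Cm/√T.*

*Proof:* First let z be random of length t. For j ≥ 2, let ℓ_j^± be the extreme integers with e(ℓ,t) ≤ j√t. By Claim 1, G(·,z) is bounded between them by its values at them. Theorem 1.1 gives

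D(z) ≤ C√t + sup_{j,±} ( G(ℓ_j^±,z) − G(ℓ_j^±,t) − j√t )₊.

By concentration, D(z)/√t has a subgaussian tail.

Splitting ℓ proportionally shows that D(z₁…z_r) ≤ Σ(D(z_i)+4). Round T to a power of two, and decompose each substring into dyadic intervals of length at most T. At each level 2^l < T, the family uses at most Cm/T intervals. Their values of D sum to at most Cmθ_l/T + Σ(D−θ_l)₊, where the last sum is over all intervals of that level.

Take θ_l = C√(2^l log(2T/2^l)). The level then contributes at most Cmθ_l/T in expectation. The top level contributes Cm/√T. Sum over the levels. ∎

We use these bounds in the following form. Let (n,m) be admissible. Let I be a window of L letters of x, placed independently and uniformly among a constant fraction of the positions, at distance at least 2L from the ends. Let z be the piece of y optimally aligned with I. Cut x into blocks of length L at a random offset, and merge each end remnant with its neighbor. Lemmas 2.2 and 4.1 then give

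E|ω(L,|z|)| ≤ C·W(L),  E(|c(I,z)| + Γ₊ + D(z)) ≤ C√L.  (3)

Here Γ is defined with the roles of x and y exchanged.

**Tangent functions.** A *run* is a set of A-admissible pairs (n′,m) with n ≤ n′ ≤ n+R, where R = ⌈m^{γ′}⌉. Choose n′ uniformly in the run, and take random strings x, y of lengths n′, m. Split x = uv at a uniform position, and put

f(w) = ed(uwv,y) − ed(uv,y).

Consider a sequence of runs with A fixed and m → ∞. Since f(w) is an integer of absolute value at most |w|, a subsequence converges in law on every finite set of strings. We call the limit a *tangent function*. It is stationary, because adding a random letter to u or v changes the law of (u,v) by o(1) in total variation.

**Lemma 4.2.** *Let f be a tangent function, τ a large good integer, and d = λW(τ) an integer with λ ≥ 2. For a random string w of length d,*

E|f(w) − qd| ≤ C√τ · λ^{1/(2γ)} √(log λ).

*Proof:* We work in the runs that define f. Choose |uv| uniformly in [n,n+d), and choose the split uniformly subject to |u|,|v| ≥ m/log m. With a fresh random string X, put

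H_j = c(u X(0,jd] v, y),  0 ≤ j ≤ J = ⌊R/d⌋ − 1.

The average of E|H_{j+1} − H_j| converges to the quantity in the lemma.

For each j, take the maximum of H over the 2^l indices before j, and over the 2^l indices after j, within [0,J]. Let ξ_l(j) be the positive part of the smaller maximum minus H_j. Put ξ_l(0) = ξ_l(J) = 0. Then

Σ_j |H_{j+1} − H_j| ≤ 2(max H − min H) + Σ_{1≤l≤log₂(2J)} 2^{2−l} Σ_j ξ_l(j).  (4)

To see this, count the crossings of a level s. Each interior component of {j : H_j < s} gives two crossings. If its size lies in [2^{l−1},2^l), all its indices satisfy H_j < s ≤ H_j + ξ_l(j). Integrating over s gives (4).

By concentration, E(max H − min H) = O(√(m log m)) = o(J). It remains to bound Eξ_l(j).

Put T = ⌈τ(2^l λ)^{1/γ}⌉. Then W(T) ≥ 2^l d and T = o(m/log m). Let I consist of the L = ⌈ρ₂T⌉ letters preceding v in the j-th string. Let z be the piece aligned with I, and put t = |z| and N = |ω(L,t)|/W(T).

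If (I,z) is not balanced, then ξ_l(j) ≤ 2^{l+1}d ≤ C·c(I,z), by (2). So suppose it is balanced, which gives T ≤ t ≤ CT.

For each h with 2^h ≤ T, the definition of Γ supplies a vector (L′,t′) extending (L,t). The number L* = tL′/t′ satisfies

e(L*,t) ≤ Γ + C√(T log(2T/2^h)),

|L − L*| ≤ C(2^h/T)|ω(L,t)| + C·W(2^h) ≤ C(2^h/T)^{1/2}(1+N)W(T).

Take the largest h for which the last expression is at most d. If there is none, take h = 0; the middle expression is then O(1). In both cases,

|L − L*| ≤ d  and  log(2T/2^h) ≤ C(l + log λ + log(2+N)).

If L ≥ ρt, consider the lengths ℓ = L − id for 1 ≤ i ≤ 2^l. They lie between ρt − W(T) and L*. If L < ρt, consider ℓ = L + id, which lie between L* and ρt + W(T). By convexity and (W2), all the chosen lengths satisfy e(ℓ,t) ≤ e(L*,t) + √T.

Replace I by a fresh random string of such a length, and keep the alignment outside z. The expected cost is at most

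H_j − c(I,z) + 2e(ℓ,t) + D(z).

So this expression bounds the conditional mean of the corresponding H_{j±i}, given y and the letters outside I. By concentration, the largest of the 2^l deviations from these means has expectation at most C√(Tl). Using (3), we obtain

Eξ_l(j) ≤ C√(T(l + log λ)).

Substitute this in (4). The series converges because 1/(2γ) < 1. ∎

## 5 Uniqueness of the derivative

Fix parameters π ∈ (0,1) and M ≥ 1. Let Q_a(ℓ,z) be the least s such that

Pr[c(w,z) − U_a(w) ≤ s] ≥ π

for random w of length ℓ. For |z| = t, put

Φ_a(z) = min{ Q_a(ℓ,z) : |ω(ℓ,t)| ≤ M·W(t) }.

Changing one letter of z changes Φ_a by at most 2. So Var Φ_a(z) ≤ t for random z.

The first lemma says that a derivative gives a lower bound on costs.

**Lemma 5.1.** *Let f be a tangent function, and let a\* lie in the support of the law of a(f) in ℓ². Given θ > 0, π and M, there is η > 0 with the following property. For every finitely supported a with ‖a − a\*‖ ≤ η and all large good t, a random z of length t satisfies EΦ_a(z) ≥ −θ√t.*

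*Proof:* Choose η with 3η√((k+M)/π) ≤ θ/4. Let p₀ > 0 be the probability that ‖a(f) − a\*‖ ≤ η. We choose large constants A₀, K and R₀, in this order and independently of t. Suppose that EΦ_a < −θ√t for a large good t.

Put L = ⌈3ρ₂Kt⌉ and d = ⌊W(Kt)⌋. Let Λ be the set of nonnegative integers ℓ ≡ L (mod d) with

|ℓ − L| ≤ (M+A₀+2)K·W(t).

Its size is bounded independently of t.

Take (u,v,y) from a late run in the sequence that defines f, and now let f denote the function of this triple. Write f̃(w) = f(w) − q|w|, and let F(ℓ) be the mean of f̃ on random strings of length ℓ. Insert a random string I of length L between u and v. Let z be the piece of y aligned with I. We claim that the following events hold together with positive probability.

**(i)** We have |c(I,z)| ≤ A₀√L, |f̃(I) − F(L)| ≤ A₀√L and |ω(L,|z|)| ≤ A₀W(Kt). By (2), this implies 3Kt ≤ |z| ≤ CKt. Write z = z′z₁…z_K z″, where |z_j| = t and z′ ends at the first available multiple of Kt in y. We also require D(z′) + D(z″) ≤ A₀√L.

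**(ii)** ΣΦ_a(z_j) ≤ −θK√t/2.

**(iii)** |F(ℓ) − F(L)| ≤ θK√t/8 for all ℓ ∈ Λ.

**(iv)** There is a′, supported on patterns of length at most R₀, such that ‖a′ − a‖ ≤ 3η and Var_ℓ(f − U_{a′}) ≤ π^K t for all ℓ ∈ Λ.

By (3), Lemma 4.1 and concentration, (i) fails with probability at most p₀/8 when A₀ is large.

By Chebyshev's inequality, a fixed block of Kt letters of y violates (ii) with probability at most 4/(θ²K). Disjoint windows that satisfy (i) select different blocks. So (i) holds and (ii) fails with probability at most C/(θ²K).

For (iii), note that λ = d/W(t) lies in [K^γ/2,K]. Sum Lemma 4.2 over consecutive elements of Λ, using stationarity. For the tangent function, the expected maximum in (iii) is at most

C(M+A₀)K√t · λ^{1/(2γ)−1}√(log λ).

This is an arbitrarily small multiple of K√t when K is large.

Finally, truncate a(f) and apply Theorem 3.1. The tangent function satisfies (iv) with probability at least 3p₀/4, when R₀ and then t are large. Events (iii) and (iv) involve finitely many values of f, so their probabilities converge along the runs. This proves the claim.

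Fix such an outcome. We construct a random replacement w = w′w₁…w_K w″ for I, with independent parts:

- w_j has the length that attains Φ_a(z_j), and is conditioned on c(w_j,z_j) − U_a(w_j) ≤ Φ_a(z_j).
- w′ is random of length ⌊ρ|z′|⌋.
- w″ is random, with length in [ρ|z″|,ρ|z″|+d) chosen so that ℓ = |w| ≡ L (mod d).

Then ℓ ∈ Λ. Since |z″| ≥ Kt, (W2) and (i) bound the expected costs of the two end parts by CA₀√L.

The law of w has density at most π^{−K} with respect to μ^ℓ, and each w_j has density at most 1/π. Use Cauchy–Schwarz first with (iv), and then on each U_{a′−a}(w_j). Patterns that cross the boundaries between parts contribute O(1) as t → ∞. We obtain

E f̃(w) ≥ F(ℓ) + ΣE U_a(w_j) − θK√t/4 − 2√t.

On the other hand, keeping the alignment outside z gives

f̃(w) − f̃(I) ≤ c(w,z) − c(I,z).

Together with (i) and (iii), these inequalities imply

ΣΦ_a(z_j) ≥ −3θK√t/8 − CA₀√(Kt).

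For large K this contradicts (ii). ∎

Next we show that most blocks of an optimal alignment obey the same lower bound. For finitely supported a, define a walk along x by

S_a(i) − S_a(i−1) = Σ_χ a_χ χ(x(i−|χ|,i]).

Its increments are bounded, stationary, finitely dependent martingale differences of variance ‖a‖². So Doob's inequality and Donsker's theorem apply. Also U_a(x(i,i′]) = S_a(i′) − S_a(i) + O_a(1).

Given ε > 0 and t, choose h with εt/2 < 2^h ≤ εt, and put τ = t − 2s_h. Let y consist of B blocks of length τ, and let |x| = ⌊ρBτ⌋. Let i₀,…,i_B be the cut points of an optimal alignment. Let z_b be the b-th block of y, extended by s_h letters on each side.

**Lemma 5.2.** *For every θ ∈ (0,1/2) there are M, ε and π with the following property. Let a be finitely supported with ‖a‖ ≤ 2, let t be large, and let B and o be arbitrary. With probability at least 1−θ, all but θB blocks are balanced and have a length ℓ ≡ o (mod d_h) such that*

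|ω(ℓ,t)| ≤ M·W(t),  |ω(ℓ,t) − ω_b| ≤ θW(t),

c_b − (S_a(i_b) − S_a(i_{b−1})) ≥ Q_a(ℓ,z_b) − θ√t.  (5)

*Proof:* By Lemma 2.2, with probability at least 1−θ/2 we have Σ(N_b + |c_b|/√τ) ≤ HB, where H = C/θ. Assume this. Then at most θB/2 blocks have a summand above 2H/θ. Discard them. The others are balanced, by (2). Put M = 2H/θ + 1.

Under the same assumption, the h-cells of the cut points form one of at most (CH/ε)^B sequences. Indeed, their increments have total deviation at most CHB/ε from ρτ/d_h.

For a fixed block and a fixed pair of h-cells, declare a *failure* in any of these cases:

- One of the two connector maxima Z exceeds θ√t/4.
- S_a oscillates by more than θ√t/8 within distance Cεt of either cell.
- One of the at most C extended pieces w satisfies c(w,z_b) − U_a(w) < Q_a(|w|,z_b).

For small ε and large t, Claim 2 and Donsker's theorem bound the probability of failure by

π′ = C exp(−θ²/(Cε)) + Cπ.

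If there is no failure, the extended piece satisfies (5). Its offset differs from ω_b by at most C√ε·W(t).

Suppose that more than θB/2 retained blocks fail. Take every second one. They are separated by balanced blocks, so for small ε their failures depend on disjoint sets of letters. A union bound over cell sequences and sets of blocks gives probability at most

(2CH/ε)^B (π′)^{θB/4}.

This is at most θ/2 when ε, and then π, are small enough. ∎

We need one fact about random walks, proved in the appendix.

**Claim 4.** *For σ₀, π₀ > 0 there is K₀ with the following property. Let a be finitely supported with ‖a‖ ≥ σ₀, let τ be large, and let r₁,…,r_{K₀} be any reals. With probability at least 1−π₀, there are no integers i₀ ∈ [0,K₀τ), i₁,…,i_{K₀}, with consecutive gaps in [ρ₁τ,ρ₂τ], such that*

|S_a(i_j) − S_a(i₀) − r_j| ≤ √τ for all j.

**Theorem 5.3.** *There is a deterministic a such that every tangent function has derivative a almost surely.*

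*Proof:* Otherwise the supports of the derivatives contain two points at distance 3σ₀ > 0, possibly from different tangent functions. Make the following choices in order:

1. Take a small constant π₀, and take K₀ from Claim 4.
2. Take a large multiple K of K₀, and put θ = 1/(100K).
3. Take M, ε and π from Lemma 5.2.
4. Take finitely supported a₁, a₂ close enough to the two points for Lemma 5.1, with norms at most 2 and ‖a₁ − a₂‖ ≥ σ₀.
5. Take a large good t, and let B → ∞ through multiples of K.

Group the blocks into *superblocks* of K. For a uniformly chosen superblock, with probability at least 0.9, the following hold for both a = a₁ and a = a₂:

- All its blocks satisfy the conclusion of Lemma 5.2.
- Its total cost is at most C√(Kτ), by Lemma 2.2 at scale Kτ.
- ΣΦ_a(z_b) ≥ −C√(Kτ), by Lemma 5.1 and Chebyshev's inequality.
- The increment of S_a across it has absolute value at most C√(Kτ).

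For the last item, cover x by windows of length (1+ρ₂)Kτ starting at multiples of Kτ. A superblock of balanced blocks lies in one window, and a window contains O(1) such superblocks. Now use Doob's inequality. None of the constants C depends on K.

In such a superblock, the numbers

c_b − (S_a(i_b) − S_a(i_{b−1})) − Φ_a(z_b) + θ√t

are nonnegative and sum to at most C√(Kτ). Subtract the versions for a₁ and a₂. With S = S_{a₂−a₁} and Φ = Φ_{a₁} − Φ_{a₂}, this gives

Σ_b |S(i_b) − S(i_{b−1}) − Φ(z_b)| ≤ C√(Kτ).

Divide the superblock into groups of K₀ blocks. For large K, the corresponding sum is at most √τ in at least half of these groups.

There are P = B/K₀ groups in all. We have shown that, with probability at least 1/2, at least P/4 of them exhibit the event excluded in Claim 4, translated by a multiple of K₀τ. The targets r_j depend only on y.

Condition on y. Since the blocks are balanced, at least P/C of these events depend on disjoint windows of x. An increasing matching of groups to windows can be chosen in at most 2^{(k+1)P+1} ways. So the probability is at most 2^{(k+1)P+1}π₀^{P/C}. For small π₀ this tends to zero, a contradiction. ∎

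## 6 Proof of the main theorem

Let a be given by Theorem 5.3. Let b be its counterpart with x and y exchanged. For strings of lengths n and m, put

Y(n,m) = c(x,y) − U_a(x) − U_b(y).

Then EY = G(n,m) ≥ 0 and Var Y ≤ C(n+m).

**The variance, for most lengths.** Fix A. Let Ω_T be the set of integer pairs (n,m) with

T/2 ≤ m ≤ T,  |ω(n,m)| ≤ A·W(T),  e(n,m) ≤ A√T.

For A ≥ 1 it has size Θ(T·W(T)). We claim that

the average of Var Y over Ω_T is o(T).  (6)

Take any sequence of runs, and pass to a subsequence that has a tangent function f. Let a′ be a finite truncation of a. Condition on y, and apply the Efron–Stein inequality to blocks of x of length L, at a random offset. The average over the run of E Var(ed(x,y) − U_{a′}(x) | y)/m then has upper limit at most

(C/L)( E Var_L(f − U_{a′}) + O_{a′}(1) ).

Let L → ∞ and then a′ → a. By Theorems 3.1 and 5.3, the average of E Var(Y | y) is o(m), uniformly over runs.

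Each row of Ω_T is an interval, so disjoint runs cover all but O(T^{1+γ′}) = o(|Ω_T|) pairs. The same argument applies to E Var(Y | x), using columns. Since Var Y ≤ E Var(Y | y) + E Var(Y | x), this proves (6).

**The mean.** Let u = limsup G(⌊ρm⌋,m)/√m, which is finite by Theorem 1.1. We show that 2u ≤ √2·u.

Fix a small η > 0, and let θ be a sufficiently small multiple of η². Take M, ε and π from Lemma 5.2. For given t and o, the lengths ℓ allowed in that lemma form a set of bounded size. For each of them and a finite truncation a′ of a, write

c(w,z) − U_{a′}(w) = G(ℓ,t) + U_b(z) + r(w,z).

Here E r² ≤ 2 Var Y(ℓ,t) + 2ℓ‖a − a′‖². By Markov's inequality,

Q_{a′}(ℓ,z) ≥ G(ℓ,t) + U_b(z) − (E[r² | z]/π)^{1/2}.

Fix a large A. For each large m, averaging (6) gives t ∈ [(1−2η²)m,(1−η²)m] and o such that Var Y(ℓ,t) = o(m) for every allowed ℓ with e(ℓ,t) ≤ A√m. The other allowed lengths have G(ℓ,t) > A√m, while E r² ≤ Cm with C independent of A.

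So we can choose A and a′ such that, with probability at least 1−θ over z, every allowed ℓ satisfies

Q_{a′}(ℓ,z) − U_b(z) ≥ min{ G(ℓ,t), (2u+1)√t } − θ√t.  (7)

Apply Lemma 5.2 with B = 2. The variable

c(x,y) − (S_{a′}(|x|) − S_{a′}(0)) − U_b(z₁) − U_b(z₂)

has mean at most (√2·u + o(1))√t and variance at most Ct. By Cantelli's inequality, it is at most its mean plus η√t with probability at least η²/C. As θ is small, this event, (5) and (7) can hold simultaneously for both blocks. For small η, we obtain lengths ℓ′, ℓ″ with

G(ℓ′,t) + G(ℓ″,t) ≤ (√2·u + Cη)√t,

|ω(ℓ′,t) + ω(ℓ″,t)| ≤ 2θW(t) + 1.

Let ℓ be their average, rounded down. By Claim 1, 2G(ℓ,t) ≤ (√2·u + Cη)√t.

The vector (⌊ρm⌋−ℓ, m−t) has offset at most W(m−t) in absolute value. By (W2) and Theorem 1.1, its value of G is at most Cη√m. Subadditivity now gives 2u ≤ √2·u + Cη. Letting η → 0, we conclude that u = 0.

**All lengths.** Let n = ρm + O(√m), and fix a small η > 0. By (6), there is a pair (n′,m′) with

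(1−2η²)m ≤ m′ ≤ (1−η²)m,  |ω(n′,m′)| ≤ W(η²m)/2,  Var Y(n′,m′) = o(m).

Split off from it a vector with second coordinate ⌈η²m⌉ that carries its offset. Since u = 0, (W2) and Theorem 1.1 give G(n′,m′) ≤ Cη√m for large m.

Because W(η²m)/√m → ∞, (W2) also applies to (n−n′,m−m′). Align the prefixes of lengths n′, m′ and the remaining suffixes separately. The cost of the suffixes, and the changes in U_a and U_b, have L² norms at most Cη√m. Hence ‖Y(n,m)₊‖₂ ≤ Cη√m for large m.

Since η is arbitrary and EY ≥ 0, we get E|Y(n,m)| = o(√m). The variables Y²/m are uniformly integrable, by concentration and finite truncation of a and b. So EY² = o(m). Finally, e(n,m) = o(√m) by regularity. This proves Theorem 1.2. ∎

Corollary 1.3 follows from the orthogonality of the terms of U_a and U_b, and from the central limit theorem for their finite truncations.

## A Proof of Claim 4

For an integer K, let 𝒞_K be the following set of pairs (f₁,f₂) of continuous functions on [0,1+ρ₂]. We require increasing maps λ₁, λ₂ from [0,1] to this interval, with difference quotients in [ρ₁,ρ₂], such that F = f₁∘λ₁ − f₂∘λ₂ satisfies

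|F(j/K) − F(0)| ≤ 2/(σ₀√K) for j = 0,…,K.

By the Arzelà–Ascoli theorem, 𝒞_K is closed. For the same reason, a pair that lies in infinitely many 𝒞_K admits λ₁, λ₂ for which F is constant.

For independent Brownian motions, this has probability zero. Indeed, take two disjoint closed intervals with positive rational endpoints inside the range of λ₁. Almost surely, the maxima of f₁ on all such intervals are attained in their interiors. The difference of the two maxima would therefore be a difference of two local maximum values of f₂. Those values form a countable set independent of f₁, whereas for each fixed pair of intervals the difference has a continuous distribution.

By Fatou's lemma, the Brownian probability of 𝒞_K tends to zero. Choose K₀ to make it less than π₀².

Suppose that two independent copies of S_a both admit integers as in Claim 4, for the same targets. Rescale time by K₀τ and space by ‖a‖√(K₀τ), and interpolate linearly. The resulting pair lies in 𝒞_{K₀}. By Donsker's theorem, this has probability at most π₀² for large τ, whatever the targets. So a single copy admits such integers with probability at most π₀. ∎
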